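\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem*{theorem1}{Theorem}

\newcommand{\cc}{\hat{c}}
\newcommand{\rr}{\hat{r}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A Note on Bundling Versus Selling Separately:\\ A Short Proof of the Tight Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers $k$ items to one additive buyer whose values are nonnegative and i.i.d.\ from a known distribution. Kupfer \cite{kupfer} showed that selling the items as one bundle earns at least a fraction $\rr=0.559\ldots$ of the revenue from selling them separately, and that no larger constant holds for all $k$ and all distributions. We give a short, self-contained proof of this theorem. An induction on the bundle price replaces the numerical table and the Chernoff bound of the original argument, and no value of $k$ needs separate treatment.
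\end{abstract}

\section{Introduction}

A seller has $k$ items and faces one additive buyer. The buyer's values for the items are nonnegative and are drawn independently from a distribution $F$ that the seller knows. When $k=1$, the seller can do no better than to post a price \cite{myerson}. For larger $k$ this suggests two simple mechanisms: post a price for each item, or post one price for all the items together. Their best revenues are called $SRev$ and $BRev$.

Hart and Nisan \cite{hartnisan} placed the infimum of $BRev/SRev$ in this setting between $1/4$ and $57\%$. Kupfer \cite{kupfer} found its exact value $\rr=0.559\ldots$, which we define in Section~\ref{sec:prelim}. His bound has since been used to compare bundling with the optimal mechanism; see \cite{huang} and the discussion in \cite{gh}.

\begin{theorem}[Kupfer \cite{kupfer}]\label{main}
Every distribution $F$ on $\mathbb{R}_+$ and every integer $k\geq1$ satisfy
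\[BRev(F^k)\geq \rr\,k\,Rev(F)=\rr\,SRev(F^k).\]
Moreover, for each $\epsilon>0$, some $k$ and $F$ satisfy
\[BRev(F^k)<(\rr+\epsilon)\,SRev(F^k).\]
\end{theorem}

The only earlier proof we know is Kupfer's. It reduces the problem to values in $\{0,1\}$ and then splits according to the expected total value $c$. A Chernoff bound covers $c\geq40$, and direct calculations cover $k=2$ and $k=3$. In the remaining case, an inequality of Anderson and Samuels \cite{as} passes from the binomial to the Poisson distribution. The Poisson problem is then settled by a table of $23$ ranges of $c$, with numerically computed endpoints and a check of the critical points in each range.

We keep Kupfer's extremal example, the reduction to values in $\{0,1\}$ (which goes back to \cite{hartnisan}), and his plan of assigning to each price an interval of Poisson means. The new step is an induction that produces all the intervals. For $d\geq3$, at the mean where price $d$ stops earning the fraction $\rr$, price $d+1$ already earns it. To return to the binomial distribution, we prove directly a variant of the Anderson--Samuels inequality whose hypothesis also holds in the cases needed for $k=2,3$. The numerical input to the whole proof is four values of the exponential function.

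\section{Notation and Preliminaries}\label{sec:prelim}

Let $X_1,\dots,X_k$ be independent with distribution $F$. By the optimality of posted prices for one item,
\[Rev(F)=\sup_{p\geq0}\,p\,\PP(X_1\geq p),\qquad SRev(F^k)=k\,Rev(F),\]
\[BRev(F^k)=\sup_{p\geq0}\,p\,\PP(X_1+\dots+X_k\geq p).\]

\begin{notation}
The point and tail probabilities of the Poisson distribution with mean $x$ are
\[\pi_j(x)=e^{-x}\frac{x^j}{j!},\qquad h_d(x)=1-\sum_{j=0}^{d-1}\pi_j(x).\]
As in \cite{kupfer}, $\cc$ is the positive root of $2h_2(x)=3h_3(x)$, and $\rr=2h_2(\cc)/\cc$.
\end{notation}

For $d\geq1$ we have $h_d=h_{d+1}+\pi_d$ and $h_d'=\pi_{d-1}$. Since $\pi_{d-1}$ decreases on $[d-1,\infty)$, the function $h_d$ is concave there.

The equation for $\cc$ simplifies to $e^x=1+x+\frac32x^2$. It has exactly one positive root, because $(e^x-1-x)/x^2$ increases from $1/2$ to $\infty$. It also gives $\rr=3\cc e^{-\cc}$. At $x=2.655$ the two sides of the equation are $14.224\ldots$ and $14.228\ldots$, and at $x=2.656$ they are $14.239\ldots$ and $14.237\ldots$. Since $3xe^{-x}$ decreases for $x>1$, it follows that
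\begin{equation}\label{constants}
2.655<\cc<2.656,\qquad 0.559<\rr<0.56 .
\end{equation}
The other two values we need are
\begin{equation}\label{values}
e^{9/7}=3.61\ldots>25/7,\qquad e^{4.2}=66.68\ldots>65 .
\end{equation}

\section{Upper Bound}

We begin with the second half of Theorem~\ref{main}, using Kupfer's example.

\begin{theorem1}
For each $\epsilon>0$, some $k$ and $F$ satisfy $BRev(F^k)<(\rr+\epsilon)\,SRev(F^k)$.
\end{theorem1}

\begin{proof}
Take $k\geq3$, and let each value be $1$ with probability $\cc/k$ and $0$ otherwise. Then $SRev(F^k)=\cc$. The total value $N$ is an integer, so $BRev(F^k)$ is the maximum of $d\,\PP(N\geq d)$ over integers $d\geq1$.

Let $N'\leq N$ be the total value of the first $k-1$ items, so that $j\,\PP(N=j)=\cc\,\PP(N'=j-1)$. For $d\geq3>\cc$,
\[(d+1)\,\PP(N\geq d+1)\leq\sum_{j>d}j\,\PP(N=j)=\cc\,\PP(N'\geq d)\leq d\,\PP(N\geq d).\]
Hence one of the prices $1,2,3$ is optimal. As $k\to\infty$, their revenues tend to $h_1(\cc)<1$ and $2h_2(\cc)=3h_3(\cc)=\rr\cc>1$. So $BRev(F^k)/SRev(F^k)\to\rr$.
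\end{proof}

\section{Lower Bound}

We first solve the problem for a total value with a Poisson distribution. Lemma~\ref{step} gives two inequalities, which drive the induction in Lemma~\ref{cover}. Lemma~\ref{compare} compares binomial and Poisson tails, and Lemma~\ref{bernoulli} uses it to settle the case of values in $\{0,1\}$. The theorem for general $F$ then follows.

\begin{lemma}\label{step}
For every integer $d\geq3$ and every real $a\geq7/5$,
\begin{align}
h_{d+1}(ad+a)&\geq h_d(ad),\label{forward}\\
h_d(ad)-h_d(ad-a)&\geq\Bigl(1+\frac1d\Bigr)\pi_d(ad).\label{backward}
\end{align}
\end{lemma}

\begin{proof}
Integrating $h_{d+1}'=\pi_d$ and using $(1+v/d)^d\geq1+v$, we get\footnote{The same integral appears in \cite[Section 2.1]{shs}, where it gives the reverse of \eqref{forward} for $a\leq1$.}
\begin{align*}
\frac{h_{d+1}(ad+a)-h_{d+1}(ad)}{\pi_d(ad)}
&=\int_0^1a\Bigl(1+\frac vd\Bigr)^{d}e^{-av}\,dv\\
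&\geq\int_0^1a(1+v)e^{-av}\,dv=1+\frac{1-(1+2a)e^{-a}}{a}.
\end{align*}
The last expression is at least $1$, because $(e^a-1)/a$ is increasing and exceeds $2$ at $a=9/7$ by \eqref{values}. Since $h_{d+1}+\pi_d=h_d$, this proves \eqref{forward}.

Similarly, since $a\,\pi_{d-1}(ad)=\pi_d(ad)$,
\[\frac{h_d(ad)-h_d(ad-a)}{\pi_d(ad)}=\int_0^1\Bigl(1-\frac vd\Bigr)^{d-1}e^{av}\,dv
\geq\int_0^1\Bigl(1+\frac{2v}{d}\Bigr)dv=1+\frac1d .\]
To justify the inequality, note that both integrands equal $1$ at $v=0$. For $0\leq v\leq1$, the difference of their logarithmic derivatives is
\[a-1+\frac{1-v}{d-v}-\frac{2}{d+2v}\;\geq\;\frac25-\frac{1+v}{d+2v}\;\geq\;\frac25-\frac{1+v}{3+2v}\;\geq\;0 .\qedhere\]
\end{proof}

Call an integer price $d\geq1$ \emph{good at $x$} if $d\,h_d(x)\geq\rr x$. By concavity, a price $d$ that is good at two points of $[d-1,\infty)$ is good at every point between them.

\begin{lemma}\label{cover}
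There are numbers $c_0<c_1<c_2<\cdots$, with
\[c_0=0,\qquad c_1=9/7,\qquad c_2=\cc,\qquad c_d\geq7d/5\quad\text{for }d\geq3,\]
such that each price $d\geq1$ is good throughout $[c_{d-1},c_d]$.
\end{lemma}

\begin{proof}
By \eqref{values},
\[h_1(\tfrac97)>1-\tfrac7{25}=0.56\cdot\tfrac97,\qquad
2h_2(\tfrac97)>2\bigl(1-\tfrac{16}7\cdot\tfrac7{25}\bigr)=0.56\cdot\tfrac97,\]
\[3h_3(4.2)>3\bigl(1-\tfrac{14.02}{65}\bigr)>0.56\cdot4.2 .\]
So prices $1$ and $2$ are good at $9/7$, and price $3$ is good at $4.2$. Price $1$ is good at $0$, and prices $2$ and $3$ are good at $\cc$ by definition. Concavity now gives the claim for $d=1,2$.

For $d\geq3$ we construct $c_d$ by induction, from the following hypothesis:
\begin{quote}
for some $a\geq7/5$, we have $d-1\leq c_{d-1}\leq a(d-1)$, and price $d$ is good at both $c_{d-1}$ and $ad$.
\end{quote}
This holds for $d=3$ with $a=7/5$, since $2\leq\cc\leq2.8$.

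Assume it for $d$, so that $h_d(ad)\geq\rr a$. Since $h_d$ is continuous and bounded, we can increase $a$ until
\[h_d(ad)=\rr a,\]
and the hypothesis remains true. Put $c_d=ad$. By concavity, price $d$ is good throughout $[c_{d-1},c_d]$. In particular it is good at $ad-a$, so \eqref{backward} gives
\[\Bigl(1+\frac1d\Bigr)\pi_d(ad)\leq h_d(ad)-h_d(ad-a)\leq\rr a-\frac{\rr(ad-a)}{d}=\frac{\rr a}{d}.\]
Thus $\pi_d(ad)\leq\rr a/(d+1)$, and
\[h_{d+1}(ad)=\rr a-\pi_d(ad)\geq\frac{\rr ad}{d+1}.\]
This says that price $d+1$ is good at $c_d$. It is also good at $a(d+1)$, since \eqref{forward} gives $h_{d+1}(ad+a)\geq\rr a$. Hence the hypothesis holds for $d+1$, with the same $a$.
\end{proof}

Anderson and Samuels \cite{as} proved the inequality of the next lemma under the condition $m\leq ck/(k+1)$; see also \cite{pinelis}. Our condition is less restrictive when $c<4k/(k+1)$, which is what lets us treat small $k$ together with the rest. The proof gradually replaces the Poisson variable by the binomial one, a standard device in Poisson approximation.

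\begin{lemma}\label{compare}
Let $k\geq1$ be an integer, let $0<c\leq k$, and let $N\sim\mathrm{Bin}(k,c/k)$. If $m$ is an integer with $0\leq m\leq c-c^2/(4k)$, then $\PP(N\geq m+1)\geq h_{m+1}(c)$.
\end{lemma}

\begin{proof}
For $0\leq s\leq c/k$, let $Z_s$ be the sum of a $\mathrm{Bin}(k,s)$ variable and an independent Poisson variable with mean $\lambda=c-ks$. Then $Z_0$ is Poisson with mean $c$, and $Z_{c/k}$ is distributed as $N$. It suffices to show that $\PP(Z_s\leq m)$ is nonincreasing in $s$.

Let $0<s<c/k$. The generating function of $Z_s$ is $G_s(z)=(1-s+sz)^ke^{(c-ks)(z-1)}$, and
\[\frac{\partial G_s(z)}{\partial s}=-ks(1-z)^2\sum_{n\geq0}w_nz^n,\qquad\text{where }\ w_n=\sum_{i+j=n}b_i\,\pi_j(\lambda)\]
and $b_i=\binom{k-1}{i}s^i(1-s)^{k-1-i}$. Divide by $1-z$ and compare coefficients of $z^m$. With $w_{-1}=0$, this gives
\[\frac{d}{ds}\,\PP(Z_s\leq m)=-ks\,(w_m-w_{m-1}).\]
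It remains to show that $w_m\geq w_{m-1}$ when $m\geq1$. For $i,j\geq1$ we have $i\,b_i=\frac{(k-i)s}{1-s}\,b_{i-1}$ and $j\,\pi_j(\lambda)=\lambda\,\pi_{j-1}(\lambda)$. Therefore
\begin{align*}
m\,w_m=\sum_{i+j=m}(i+j)\,b_i\,\pi_j(\lambda)&\geq\Bigl(\frac{(k-m)s}{1-s}+\lambda\Bigr)w_{m-1}\\
&=\Bigl(m+\frac{ks^2-cs+c-m}{1-s}\Bigr)w_{m-1}\geq m\,w_{m-1},
\end{align*}
where the last step uses $ks^2-cs\geq-c^2/(4k)\geq m-c$.
\end{proof}

\begin{lemma}\label{bernoulli}
Let $k\geq1$ be an integer, let $0<c\leq k$, and let $N\sim\mathrm{Bin}(k,c/k)$. Then $d\,\PP(N\geq d)\geq\rr c$ for some integer $d\geq1$.
\end{lemma}

\begin{proof}
With the numbers of Lemma~\ref{cover}, choose $m\geq0$ so that $c_m<c\leq c_{m+1}$. We check the condition of Lemma~\ref{compare}. If $m=0$ or $m\geq3$, then $c>7m/5$, so $c-c^2/(4k)\geq3c/4\geq m$. If $m\in\{1,2\}$, then $k\geq c>m$, so $k\geq m+1$. Since $x-x^2/(4k)$ increases on $[0,k]$, it is enough to note that
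\[\frac97-\frac{(9/7)^2}{8}>1\qquad\text{and}\qquad 2.6-\frac{2.6^2}{12}>2 .\]
Thus, for $d=m+1$, Lemmas~\ref{compare} and~\ref{cover} give $d\,\PP(N\geq d)\geq d\,h_d(c)\geq\rr c$.
\end{proof}

The first half of Theorem~\ref{main} now follows by counting the items whose value reaches a given price.

\begin{theorem1}
Every distribution $F$ on $\mathbb{R}_+$ and every integer $k\geq1$ satisfy
\[BRev(F^k)\geq\rr\,k\,Rev(F)=\rr\,SRev(F^k).\]
\end{theorem1}

\begin{proof}
Fix a price $p\geq0$ and put $q=\PP(X_1\geq p)$. We claim that $BRev(F^k)\geq\rr kpq$, which is clear if $q=0$. Otherwise, let $N\sim\mathrm{Bin}(k,q)$ be the number of items with value at least $p$, and take $d$ from Lemma~\ref{bernoulli} with $c=kq$. Values are nonnegative, so the bundle sells at price $pd$ whenever $N\geq d$. Hence
\[BRev(F^k)\geq pd\,\PP(N\geq d)\geq\rr kpq .\]
Taking the supremum over $p$ completes the proof.
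\end{proof}

\end{document}
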